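# The Optimal Value of Nonconvex Constrained Learning Is as Hard to Learn as a Predictor

Claude

*Autonomous unpublished manuscript*

## Abstract

Rahimi, Pougkakiotis and Kalogerias showed that dual empirical risk minimization (DERM) over RKHS balls learns the optimal value of a nonconvex constrained problem from polynomially many samples, under a source condition. They asked whether the dependence on the Slater margin is necessary. We determine the minimax sample complexity of the value, up to constant factors, for all Matérn kernels, for Gaussian kernels, and for a worst-case bounded kernel. It is
$$
\frac{\Gamma(Q_\varepsilon)+\log(m/\delta)}{\xi^{2}\varepsilon^{2}},
$$
where $\xi$ is the Slater margin, $m$ is the number of constraints, $Q_\varepsilon$ is the Tikhonov radius, and $\Gamma$ is the capacity of the kernel ball. DERM attains this bound. Even without constraints, estimating the optimal value takes as many samples as learning a near-optimal predictor. Thus the logarithmic saving known for Bayes errors disappears for general nonconvex losses, although it survives for classification with the Laplace kernel. The lower bound rests on a multiscale form of moment matching that lowers the Chebyshev degree of the likelihood at every scale.

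## 1 Introduction

A constrained learning problem minimizes one risk while keeping several others below prescribed levels. Its optimal value tells a designer what those requirements cost. It is a single number, so one may hope to estimate it from less data than training a predictor would take.

For nonconvex losses and a universal RKHS, Rahimi, Pougkakiotis and Kalogerias [1] estimate this number by the DERM value. Under a source condition with exponent $\beta$, their threshold is $\widetilde O(\varepsilon^{-\max\{4,\,2(1-\beta)/\beta\}})$, and it grows like $\xi^{-4}$ as the Slater margin shrinks [1, Cor. 1]. They give no lower bound under that condition. They also leave open whether $\xi$ is an information-theoretic obstacle at all [1, App. A].

There is reason to expect DERM to be suboptimal at every radius. It is a plug-in estimator of a nonsmooth functional, and such estimators can often be debiased. For the Bayes error on a large alphabet, the best estimator does with $n$ samples what the plug-in does with $n\log n$ [8, 9]. We prove that no such improvement exists in the framework of [1].

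**Our approach: moment matching across scales.** Cell-by-cell moment matching on $k$ cells must match about $\log k$ moments at once, which costs a logarithm. We use instead the fact that a smooth predictor can travel a long way over a large region. At each spatial scale we hide its location among more candidate locations, and this conceals a few more moments. The costs in RKHS norm are summable over the scales.

The contributions are the following.

1. **Exact sample complexity.** Theorem 1(i)–(ii) is sharp simultaneously in the accuracy, the confidence, the Slater margin, the number of constraints and the source constant.
2. **The value is as hard as the predictor.** Without constraints, the two tasks have the same sample complexity (Theorem 1(iii)).
3. **A lower bound for universal learning.** For the Matérn and worst-case kernels, a single instance defeats any threshold of smaller order (Theorem 1(iv)).
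4. **The role of the loss.** For Sobolev smoothness $s>2$, the lower bound already holds for the cosine loss with uniform features. For the classification loss of [1] and the Laplace kernel, the value is strictly easier to learn (Theorem 2).

**Tools developed along the way.** The main tool is a *degree-shifting mixture* (Lemma 2). It turns one family of priors into another whose likelihood has its Chebyshev coefficients moved to lower degrees, and it can be iterated indefinitely. Lemma 3 shows that the resulting random instances have a smooth optimal predictor.

### 1.1 Related work and scope

**Constrained learning.** The empirical dual approach was developed by Chamon, Paternain, Calvo-Fullana and Ribeiro [2]. We use the strong duality theorem of [1], which builds on [3]. Our upper bound is the argument of [1] with a better radius and classical entropy estimates [16–18]. The novelty is in the lower bounds.

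**Estimating optimal risks.** Without regularity, Bayes errors can be arbitrarily slow to estimate [11]. Moment matching and the associated logarithmic savings originate with Lepski, Nemirovski and Spokoiny [4] and were developed in [5–8]. The closest work is that of Jiao, Han, Fischer-Hwang and Weissman [9], who show that on finite alphabets the optimal risk is easier to estimate than to achieve. Kong and Valiant [10] obtain polynomial savings in linear models and show that these vanish without norm restrictions. Worst-case functionals admitting no saving are known in Gaussian shift models [13]. In our problem the functional is an optimal risk, the kernel is prescribed, and every hard instance must satisfy the source condition.

**Borrowed techniques.** The passage to a single hard instance follows Antos and Lugosi [12]. Appendix A uses the second-moment method for planted paths, as in [14, 15].

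**Outline.** Section 2 fixes the setting, Section 3 states the results, and Section 4 proves Theorem 1. The appendices prove Theorem 2.

## 2 Problem Setting

Let $\mathcal D_0,\dots,\mathcal D_m$ be distributions on $\mathcal X\times\mathcal Y$, where $\mathcal X\subseteq\mathbb R^d$ and $\mathcal Y\subseteq\mathbb R$. Write $\mathcal R_i(\phi)=\mathbb E_{\mathcal D_i}\ell_i(\phi(X),Y)$. For an RKHS $\mathcal H_K$ with closed norm balls $\mathcal B_R$, the target is
$$
P^\star=\inf\{\mathcal R_0(\phi):\ \phi\in\mathcal H_K,\ \mathcal R_i(\phi)\le0\text{ for }1\le i\le m\}.
$$
The Lagrangian is $L(\phi,\mu)=\mathcal R_0(\phi)+\sum_{i\ge1}\mu_i\mathcal R_i(\phi)$, and the dual function is $d_{\mathcal H}(\mu)=\inf_{\phi\in\mathcal H_K}L(\phi,\mu)$. An instance is *unconstrained* if $\mathcal R_i\equiv-1$ for all $i\ge1$.

### 2.1 Dual ERM

The learner receives $n$ independent samples from each $\mathcal D_i$. Let $\widehat L_n$ be the empirical Lagrangian. The DERM value at radius $R$ is
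$$
\widehat D_n^\star=\sup_{\mu\ge0}\widehat d_n(\mu),\qquad \widehat d_n(\mu)=\inf_{\phi\in\mathcal B_R}\widehat L_n(\phi,\mu).
$$

### 2.2 Kernels and Their Capacities

We consider three families of continuous kernels with $K(x,x)\le1$.

| | Domain | Kernel | Capacity $\Gamma(R)$, $R\ge1$ |
|---|---|---|---|
| (K1) | $\mathbb R$ | $(1+\lvert x-x'\rvert)^{-1/2}$ | $R^2$ |
| (K2) | $[0,1]^d$ | Matérn: $\mathcal H_K=H^s$ with equivalent norm, $s>d/2$ | $R^{d/s}$ |
| (K3) | $[0,1]^d$ | $\exp(-\lVert x-x'\rVert^2/2\varsigma^2)$ | $(\log\bar R)^{d+1}/(\log\log\bar R)^{d}$, where $\bar R=R+16$ |

Each RKHS is dense in $L_1$ of every Borel probability measure, and $\Gamma(2R)\le C\Gamma(R)$. In cases (K2) and (K3), the logarithm of the sup-norm $\eta$-covering number of $\mathcal B_1$ is at most $C\Gamma(1/\eta)$ for $\eta\le1$ [17, 18].

Throughout, $c$ and $C$ denote positive constants that depend only on $K$ and $\beta$ and may change from line to line.

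## 3 The Sample Complexity of the Optimal Value

### 3.1 Standing Assumptions

These are the hypotheses of [1, Cor. 1], with the loss constants normalized to one.

**Assumption 1 (Regularity).** The feature marginals are nonatomic. Each loss is bounded by $1$ in absolute value and is $1$-Lipschitz in its first argument.

**Assumption 2 (Slater margin).** Some $\phi\in\mathcal H_K$ has $\mathcal R_i(\phi)\le-\xi$ for all $i\ge1$.

**Assumption 3 (Source condition).** Let $A\ge1$, $\beta\in(0,1]$ and $\Lambda=\{\mu\ge0:\|\mu\|_1\le4/\xi\}$. For all $\mu\in\Lambda$ and $\lambda\in(0,1]$,
$$
\mathcal A(\lambda,\mu):=\inf_{\phi\in\mathcal H_K}\big\{L(\phi,\mu)-d_{\mathcal H}(\mu)+\lambda\|\phi\|_{\mathcal H_K}^2\big\}\le A\lambda^\beta .
$$

An instance satisfying all three is *admissible*. Under Assumptions 1 and 2, strong duality holds: $P^\star=\max_{\mu\ge0}d_{\mathcal H}(\mu)$ [1, Thm. 2]. The *Tikhonov radius* $Q_\varepsilon$ is defined by
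$$
\varepsilon^{1-\beta}Q_\varepsilon^{2\beta}=A .
$$

### 3.2 Main Theorem

An estimator is *$(\varepsilon,\delta)$-accurate* if, on every admissible instance, it lies within $\varepsilon$ of $P^\star$ with probability at least $1-\delta$. It may be randomized, and it may know the losses and all the parameters.

**Theorem 1.** *Let $K$ be one of (K1)–(K3) and let $\beta\in(0,1]$. There are constants $c,C,A_0$ with the following property. Suppose $A\ge A_0$, $\xi\le1/2$, $m\ge1$, $\delta\le1/8$, and $\varepsilon\in(0,1)$ satisfies $\varepsilon^2\log(eQ_\varepsilon)\le c$. Put*
$$
n^\star=\frac{\Gamma(Q_\varepsilon)+\log(m/\delta)}{\xi^2\varepsilon^2}.
$$

(i) ***Upper bound.*** *For all losses obeying Assumption 1, DERM at radius $2^{1/\beta}Q_\varepsilon$ is $(\varepsilon,\delta)$-accurate when $n\ge Cn^\star$. With $\Gamma(R)=R^2$, this holds for every dense RKHS with $K(x,x)\le1$.*

(ii) ***Lower bound.*** *There is a continuous loss $\ell^\circ$, independent of the kernel and of all parameters, such that for $\ell_0=\dots=\ell_m=\ell^\circ$ no estimator is $(\varepsilon,\delta)$-accurate when $n\le cn^\star$.*

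*For the remaining parts, fix $A\ge A_0$, $\beta<1$ and $\delta=1/8$. Consider unconstrained instances with loss $\ell^\circ$, and let $\varepsilon\to0$.*

(iii) ***Value versus predictor.*** *Estimating $P^\star$ within $\varepsilon$ and returning an $\varepsilon$-optimal predictor both have sample complexity $\Theta(\Gamma(Q_\varepsilon)/\varepsilon^2)$.*

(iv) ***A single hard instance.*** *Let $K$ be (K1) or (K2), and let $N(\varepsilon)=o(\Gamma(Q_\varepsilon)/\varepsilon^2)$ be integer-valued. For every sequence of estimators $\widehat P_n$ there is one admissible instance on which*
$$
\limsup_{\varepsilon\to0}\ \Pr\big(|\widehat P_{N(\varepsilon)}-P^\star|>\varepsilon\big)\ge\tfrac13 .
$$

**Remark (Explicit rates).** For fixed $A$, the condition on $\varepsilon$ holds for all small $\varepsilon$. For fixed $A,m,\delta$ and $\beta<1$, the three sample complexities are $\xi^{-2}$ times
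$$
\varepsilon^{-\frac{1+\beta}{\beta}},\qquad
\varepsilon^{-2-\frac{d(1-\beta)}{2s\beta}},\qquad
\varepsilon^{-2}\,\frac{(\log\frac1\varepsilon)^{d+1}}{(\log\log\frac1\varepsilon)^{d}} .
$$
By (i), the first is the worst case over all kernels. Its exponent is the average of $4$ and $2(1-\beta)/\beta$, whereas [1] obtains their maximum. The exponent of [1] is therefore optimal exactly when $\beta=1/3$. The factor $\xi^{-2}$ answers the question of [1] for the value: the Slater margin is an information-theoretic obstacle, and its cost multiplies the full capacity.

### 3.3 The Role of the Loss

**Theorem 2.** *Fix $A\ge1$, $\beta<1$ and $\delta=1/8$. Consider unconstrained instances, and let $\varepsilon\to0$.*

(i) *Take (K2) with $s>2$ and the loss $-\cos(u-y)$ on $\mathcal Y=[0,2\pi)$. The sample complexity of the value is $\Theta(\Gamma(Q_\varepsilon)/\varepsilon^2)$, even if the features are known to be uniform.*

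(ii) *Take (K2) with $d=s=1$, such as the Laplace kernel. Take the loss $\frac12|\mathrm{cl}(u)-y|$ on $\mathcal Y=\{\pm1\}$, where $\mathrm{cl}$ clips to $[-1,1]$. The sample complexity of the value is*
$$
O\Big(\frac{\Gamma(Q_\varepsilon)}{\varepsilon^{2}\sqrt{\log(1/\varepsilon)}}\Big).
$$

Part (i) covers every Matérn kernel when $d\ge4$. Part (ii) shows that Theorem 1(iii) cannot be proved from the usual classification instances.

## 4 Proofs

We repeatedly use Le Cam's argument. Suppose two priors on instances have optimal values more than $2\varepsilon$ apart, and their mixture sample laws are within total variation distance $1/3$. Then every estimator errs by more than $\varepsilon$ with probability at least $1/3$, on average over the two priors.

### 4.1 Uniform Convergence

**Lemma 1.** *For $R\ge1$, with probability at least $1-\delta$,*
$$
\max_{i}\sup_{\phi\in\mathcal B_R}|\widehat{\mathcal R}_{i,n}(\phi)-\mathcal R_i(\phi)|\le C\sqrt{\frac{\Gamma(R)+\log(m/\delta)}{n}} .
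$$

*Proof.* For any kernel bounded by $1$, symmetrization and contraction bound each expected supremum by $CR/\sqrt n$. For (K2) and (K3), Dudley's inequality for the bounded loss class gives the bound
$$
Cn^{-1/2}\int_0^1\sqrt{\Gamma(R/\eta)}\,d\eta\le C\sqrt{\Gamma(R)/n}.
$$
The last step uses $d/s<2$ for (K2), and $\Gamma(R/\eta)\le(1+\log\frac1\eta)^{d+1}\Gamma(R)$ for (K3). McDiarmid's inequality and a union bound over $i$ complete the proof. ∎

### 4.2 Multiscale Moment Matching

Let $z=\cosh1\in(1.54,1.55)$. We build random arrays $\theta$ with entries in $[-1,1]\cup\{z\}$, and call an entry equal to $z$ a *well*. Columns will become feature cells, and rows will become prediction values.

Fix $\tau\in(0,\frac12]$ and an integer $t\ge1$. To *observe* an array is to see, independently for each entry $\theta(x,r)$, a list of $t$ independent signs with mean $-\tau\theta(x,r)$. Set
$$
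N_i=128^i,\qquad p_i=64^{-i},\qquad W_i=N_1\cdots N_i,\qquad b_i=W_i^{10},
$$
$$
B=128^{10d},\qquad \rho=512B^2,\qquad z_i=\cosh(2-2^{-i}).
$$
Thus $W_0=b_0=1$ and $z_0=z$.

A *level-$i$ array* has $W_i$ rows, and its columns are indexed by a cube of side $b_i$ in $\mathbb Z^d$. For $i\ge1$ it is a stack of $N_i$ *strips*. Each strip consists of $B^i=(b_i/b_{i-1})^d$ arrays of level $i-1$, placed side by side.

**The degree-shifting mixture.** Let $\mathsf T_j$ be the Chebyshev polynomials and let $\nu$ be the arcsine law on $[-1,1]$. For $j>i\ge1$ put $a_{ij}=\mathsf T_j(z_{i-1})/\mathsf T_{j-i}(z_i)$. Define
$$
\nu_{i,v}(dw)=\Big[1+2p_i\sum_{j>i}a_{ij}\mathsf T_{j-i}(v)\mathsf T_j(w)\Big]\nu(dw)\qquad\text{for }v\in[-1,1],
$$
$$
\nu_{i,z_i}(dw)=p_i\,\delta_{z_{i-1}}(dw)+\Big[1-p_i-2p_i\sum_{j=1}^{i}\mathsf T_j(z_{i-1})\mathsf T_j(w)\Big]\nu(dw).
$$
Both measures have total mass one. They are also nonnegative. Indeed, $\mathsf T_j(\cosh\alpha)=\cosh j\alpha$ gives $a_{ij}\le2e^{2i}e^{-(j-i)2^{-i}}$, and hence
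$$
2p_i\sum_{j>i}a_{ij}\le4(e^2/32)^i\le1,\qquad
p_i\Big(1+2\sum_{j=1}^{i}\mathsf T_j(z_{i-1})\Big)\le3(e^2/64)^i\le1. \tag{1}
$$
The $\mathsf T_j$ are orthogonal under $\nu$, with $\int\mathsf T_j^2\,d\nu=\frac12$ for $j\ge1$. Therefore the same formula holds for every $v\in[-1,1]\cup\{z_i\}$:
$$
\int\mathsf T_j\,d\nu_{i,v}=\begin{cases}0,&1\le j\le i,\\ p_i\,a_{ij}\,\mathsf T_{j-i}(v),&j>i.\end{cases} \tag{2}
$$

**The priors.** For $v\in[-1,1]\cup\{z_i\}$ we define a law $\Pi_i(v)$ on level-$i$ arrays. Under $\Pi_0(v)$, the single entry equals $v$. Under $\Pi_i(v)$, the $N_i$ strips are independent. Each strip draws a *parameter* $w\sim\nu_{i,v}$ and is then filled with $B^i$ independent arrays from $\Pi_{i-1}(w)$. By induction, $\Pi_i(v)$ produces no wells when $v\in[-1,1]$.

**Lemma 2 (Indistinguishability at every depth).** *Suppose $\tau\sqrt t\le1/(2\rho B)$. For every $D\ge1$, the laws of the observations under $\Pi_D(0)$ and $\Pi_D(z_D)$ are within total variation distance $B^{-2}$.*

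*Proof.* Consider polynomials $F(v)=\sum_jF_j\mathsf T_j(v)$ whose coefficients are signed measures on a finite set. Write
$$
\|F\|=\sum_{j\ge0}\rho^j\|F_j\|_1,\qquad [F]=\sum_{j\ge1}\rho^j\|F_j\|_1 .
$$
The identity $2\mathsf T_j\mathsf T_l=\mathsf T_{j+l}+\mathsf T_{|j-l|}$ gives $\|F\otimes F'\|\le\|F\|\,\|F'\|$. If $F(v)$ is a probability measure for all $v\in[-1,1]$, then so is $F_0=\int F\,d\nu$. In that case $\|F\|=1+[F]$, and
$$
[F^{\otimes N}]\le e^{N[F]}-1. \tag{3}
$$

We prove by induction that the observation law under $\Pi_i(v)$ is given, for all $v\in[-1,1]\cup\{z_i\}$, by one polynomial $P_i(v)$ satisfying $[P_i]\le B^{-(i+1)}$.

*Base case.* Here $P_0(v)(y)=2^{-t}\prod_{l\le t}(1-\tau vy_l)$. The $j$-th elementary symmetric polynomial of $t$ fair signs has $L_1$ norm at most $\binom tj^{1/2}$. Also $\|v^j\|\le\rho^j$, because $v=\mathsf T_1(v)$. Hence
$$
[P_0]\le\sum_{j\ge1}(\tau\rho\sqrt t)^j\le1/B .
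$$

*Inductive step.* A strip with parameter $w$ has observation law
$$
S(w)=P_{i-1}(w)^{\otimes B^i}=\sum_jS_j\mathsf T_j(w),
$$
and (3) gives $[S]\le e-1\le2$. By (2), averaging over $w\sim\nu_{i,v}$ yields
$$
\bar S(v)=S_0+\sum_{j>i}p_ia_{ij}\,S_j\,\mathsf T_{j-i}(v).
$$
Every surviving nonconstant term has dropped $i$ degrees, and $p_ia_{ij}\le1$ by (1). Thus $[\bar S]\le\rho^{-i}[S]\le2\rho^{-i}$. Since $P_i=\bar S^{\otimes N_i}$, inequality (3) gives
$$
[P_i]\le\exp\big(2(128/\rho)^i\big)-1\le4(4B^2)^{-i}\le B^{-(i+1)} .
$$

*Conclusion.* For $j\ge1$ we have $|\mathsf T_j(z_D)-\mathsf T_j(0)|\le e^{2j}+1\le\rho^j$. Therefore $\|P_D(z_D)-P_D(0)\|_1\le[P_D]\le B^{-2}$. ∎

### 4.3 A Smooth Predictor through the Wells

For a function $h$ on $\mathbb R^d$, write $|h|_\sigma^2=\int|\omega|^{2\sigma}|\widehat h(\omega)|^2d\omega$. Fix a nonnegative $\psi\in C_c^\infty((-1,1)^d)$ whose integer translates sum to one. For a function $h$ on the grid $\mathbb G=\{0,\dots,G-1\}^d$, let
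$$
\widetilde h=\sum_{x\in\mathbb G}h(x)\,\psi(\cdot-x).
$$
This is a smooth interpolant of $h$.

**Lemma 3.** *Let $G$ be sufficiently large, choose $D$ with $b_{D-1}<G\le b_D$, and draw $\theta\sim\Pi_D(z_D)$. With probability at least $9/10$ there is $f:\mathbb G\to\{1,\dots,W_D\}$ such that $\theta(x,f(x))=z$ for all $x\in\mathbb G$, and*
$$
\|\widetilde f\|_\infty\le C\sqrt G,\qquad |\widetilde f|_\sigma\le C_\sigma G^{d/2}\quad\text{for every }\sigma\ge\tfrac14 .
$$

*Proof.* *Step 1: every column contains a well.* Let $q_i$ be the probability that a given column has no well under $\Pi_i(z_i)$. Then $q_0=0$ and
$$
q_i=\big(1-p_i(1-q_{i-1})\big)^{N_i}.
$$
Since $p_iN_i=2^i$, induction gives $q_i\le\exp(-2^{i-1})$. Thus $b_D^dq_D\to0$. For large $G$, all columns contain wells with probability at least $19/20$.

*Step 2: a hierarchical approximation.* In a level-$i$ array, call the first strip with parameter $z_{i-1}$ *leading*. If there is no such strip, let the first strip be leading.

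For a column $x$, let $V_D(x)$ be the whole array. Let $V_{i-1}(x)$ be the subarray of the leading strip of $V_i(x)$ that contains column $x$. The row of the single entry $V_0(x)$ can be written as
$$
g(x)=\sum_{i=1}^Dg_i(x),
$$
where $0\le g_i\le W_i$ and $g_i$ is constant on each aligned cube of side $b_i$.

An array with law $\Pi_l(z_l)$ has no strip of parameter $z_{l-1}$ with probability $(1-p_l)^{N_l}\le q_l$. Conditionally on no such failure in $V_D(x),\dots,V_{i+1}(x)$, the array $V_i(x)$ has law $\Pi_i(z_i)$. Hence $V_i(x)$ has no well in column $x$ with probability at most $\sum_{l\ge i}q_l$.

Let $f(x)$ be the row nearest to $g(x)$ that holds a well in column $x$, with $f(x)=g(x)$ if there is none. Put $g_0=f-g$. If $V_i(x)$ has a well in column $x$, then $|g_0(x)|<W_i$. Consequently
$$
\mathbb E\,g_0(x)^2\le\sum_{i\ge0}W_{i+1}^2\sum_{l\ge i}q_l\le C,
$$
because $W_i=e^{O(i^2)}$. By Markov's inequality, $\sum_{x\in\mathbb G}g_0(x)^2\le CG^d$ with probability at least $19/20$. We work on the intersection of this event with that of Step 1.

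*Step 3: the norm.* The translates of $\psi$ have bounded overlap, so $|\widetilde g_0|_\sigma\le C_\sigma G^{d/2}$ for integer $\sigma\ge0$. Hölder's inequality extends this to all $\sigma\ge0$.

For $i\ge1$ we have $|\widetilde g_i|_0\le CW_iG^{d/2}$. The function $\widetilde g_i$ is constant on every unit lattice cube, except those that straddle the boundary of $\mathbb G$ or of an aligned cube of side $b_i$. The number of exceptions is at most
$$
CG^{d-1}(G/b_i+2)\le CG^d/b_{i-1}.
$$
On these cubes, the derivatives of order $r=\lceil\sigma\rceil$ are $O(W_i)$. Thus $|\widetilde g_i|_r\le C_\sigma W_iG^{d/2}b_{i-1}^{-1/2}$. Since $\sigma/r\ge1/4$, Hölder's inequality gives
$$
|\widetilde g_i|_\sigma\le|\widetilde g_i|_0^{1-\sigma/r}|\widetilde g_i|_r^{\sigma/r}\le C_\sigma G^{d/2}W_ib_{i-1}^{-1/8}=C_\sigma G^{d/2}\,128^iW_{i-1}^{-1/4}.
$$
This is summable in $i$, since $W_{i-1}=128^{i(i-1)/2}$. Finally, $\|\widetilde f\|_\infty\le W_D\le CW_{D-1}^5\le C\sqrt G$. ∎

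### 4.4 From Arrays to Learning Problems

**The loss.** Identify $\mathcal Y=\{\pm1\}^{\{0,1,2,\dots\}}$ with the Cantor set in $\mathbb R$. Set
$$
\ell^\circ(u,y)=y_r\qquad\text{when }|u-4r|\le1,\quad r=0,1,2,\dots
$$
Interpolate affinely between these intervals, and set $\ell^\circ(u,y)=y_0$ for $u<-1$. This loss is continuous and obeys Assumption 1.

The *profile* of a label law is the sequence $(\mathbb EY_r)_{r\ge0}$. The conditional risk interpolates the profile in the same way. Put $\mathcal X_1=\mathcal X\cap[\frac12,\infty)^d$.

**Lemma 4 (A hard pair).** *There is $R_0$ such that, for $R\ge R_0$ and $\tau\le1/2$, there are two priors on distributions $\mathcal E$ on $\mathcal X_1\times\mathcal Y$, with a common nonatomic feature marginal, having these properties.*

(a) *Every predictor with $|\phi|\le1$ on $\mathcal X_1$ has risk $-\tau$.*

(b) *Under the first prior, the Bayes risk is $-\tau$.*

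(c) *Under the second prior, the Bayes risk is $-z\tau$. There is $\phi_{\mathcal E}\in\mathcal B_R$ with $\phi_{\mathcal E}(0)=0$ such that every predictor within $1/2$ of $\phi_{\mathcal E}$ on $\mathcal X_1$ attains it.*

(d) *If $\tau^2\big(n+\Gamma(R)\log R\big)\le c\,\Gamma(R)$, the two mixture laws of $n$ samples are within total variation distance $1/3$.*

*Proof.* *Step 1: arrays for each kernel.* We find $k\le C\Gamma(R)$ points $x_j\in\mathcal X_1$ and two priors on arrays with $k$ columns and $W$ rows, such that:

- the first prior produces no wells;
- under the second, there are wells $(j,f(j))$ in all columns and some $\phi_\theta\in\mathcal B_R$ with $\phi_\theta(0)=0$ and $\phi_\theta(x_j)=4f(j)$;
- the observation laws are within total variation distance $1/4$ whenever $\tau^2tk\le c\,\Gamma(R)$.

For (K1) and (K2), restrict $\Pi_D(0)$ and $\Pi_D(z_D)$ to the $k=G^d$ columns in $\mathbb G$. Condition the second prior on the event of Lemma 3. Provided $k\asymp\Gamma(R)$, Lemma 2 bounds the distance by $B^{-2}+1/10\le1/4$. It remains to choose $G$ and $\phi_\theta$.

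*Case (K1).* We have $(1+|x|)^{-1/2}=\pi^{-1/2}\int_0^\infty e^{-a|x|}a^{-1/2}e^{-a}\,da$. The spectral density is therefore
$$
\varrho(\omega)=\pi^{-1/2}\int_0^\infty\frac{2a^{1/2}e^{-a}}{a^2+\omega^2}\,da\ \ge\ c\min\{|\omega|^{-1/2},\omega^{-2}\},
$$
as one sees by integrating over $a\le\min\{|\omega|,1\}$. Hence
$$
\|\phi\|^2_{\mathcal H_K}=\frac1{2\pi}\int\frac{|\widehat\phi|^2}{\varrho}\le C\big(|\phi|_{1/4}^2+|\phi|_1^2\big).
$$
Take $x_j=j$ and $\phi_\theta(x)=4\widetilde f(x-1)$. By Lemma 3 its norm is at most $C\sqrt G$, so $G=\lfloor cR^2\rfloor$ works.

*Case (K2).* Take $\phi_\theta(x)=4\widetilde f(4Gx-2G\mathbf 1)$, and let the $x_j\in[\frac12,\frac34)^d$ be the preimages of $\mathbb G$. This function has compact support in $(0,1)^d$. Since $s>1/2$,
$$
\|\phi_\theta\|_{H^s(\mathbb R^d)}\le C\big(\|\widetilde f\|_\infty+G^{s-d/2}|\widetilde f|_s\big)\le CG^s .
$$
So $G=\lfloor cR^{1/s}\rfloor$ works.

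*Case (K3).* One scale suffices here. Put $W=\lfloor\sqrt R\rfloor$ and $G=\lfloor c\log R/\log\log R\rfloor$. Let the $x_j$ be the $k=G^d$ points of $J^d$, where $J=\{\frac12+\frac l{4G}:0\le l<G\}$. The first prior is the zero array. The second places one well in each column of the zero array, in independent uniform rows $f(j)$.

Interpolate on $(J\cup\{0\})^d$ by $e^{-\|x\|^2/2\varsigma^2}$ times a polynomial of degree at most $G$ in each variable. Prescribe the value $4f(j)$ at $x_j$ and zero at the other nodes. The absolute coefficients of each Lagrange basis polynomial sum to at most $(8G)^{dG}$. The power series of $K$ shows that $x^\alpha e^{-\|x\|^2/2\varsigma^2}$ has RKHS norm at most $\varsigma^{|\alpha|}\sqrt{\alpha!}$. Thus the interpolant $\phi_\theta$ has norm at most $We^{CG\log G}\le R$.

The likelihood ratio of the second observation law to the first has second moment
$$
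\Big(1+\frac{(1+\tau^2z^2)^t-1}{W}\Big)^k\le\exp\big(ke^{3\tau^2t}/W\big).
$$
If $\tau^2t\le\frac16\log W$, this is at most $\exp(k/\sqrt W)$, which tends to $1$ as $R\to\infty$. Since $k\log W\asymp\Gamma(R)$, Step 1 is complete.

*Step 2: distributions.* By continuity of $K$, choose disjoint cubes $U_j=x_j+[0,\eta]^d\subset\mathcal X_1$ on which every element of $\mathcal B_R$ oscillates by at most $1/4$. Let $X$ be uniform on their union. On $U_j$, give the label independent coordinates with profile
$$
\big(-\tau,\,-\tau\theta(j,1),\dots,-\tau\theta(j,W),\,0,0,\dots\big).
$$
Properties (a)–(c) follow with $\phi_{\mathcal E}=\phi_\theta$.

For (d), set $t=\lceil2n/k+\log(20k)\rceil$. A given cube receives more than $t$ samples with probability at most $e^{(e-1)n/k-t}\le1/(20k)$. When no cube does, the sample can be simulated from the array observations. The distance is therefore at most $1/4+1/20$, provided $\tau^2tk\le c\,\Gamma(R)$. This holds because $tk\le C(n+\Gamma(R)\log R)$. ∎

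Under the first prior we set $\phi_{\mathcal E}=0$.

### 4.5 Proof of the Main Results

Write $Q=Q_\varepsilon\ge1$. By shrinking $c$, we may assume $\varepsilon\le1/16$.

**Part (i).** Apply Assumption 3 with $\lambda=(\varepsilon/4A)^{1/\beta}$. For each $\mu\in\Lambda$ it yields $\phi$ with
$$
L(\phi,\mu)-d_{\mathcal H}(\mu)\le\varepsilon/2,\qquad\|\phi\|_{\mathcal H_K}\le\sqrt{\varepsilon/\lambda}=2^{1/\beta}Q. \tag{4}
$$
On $\Lambda$, the Lagrangian deviates by at most $1+4/\xi$ times the bound of Lemma 1. So for $n\ge Cn^\star$, with probability at least $1-\delta$,
$$
\sup_{\mu\in\Lambda}|\widehat d_n(\mu)-d_{\mathcal H}(\mu)|\le\varepsilon .
$$
On the face $\|\mu\|_1=4/\xi$, Assumption 2 gives $d_{\mathcal H}\le-3$, hence $\widehat d_n\le-2$. Both functions are concave and are at least $-1$ at the origin. Both therefore attain their suprema in $\Lambda$, and strong duality gives $|\widehat D_n^\star-P^\star|\le\varepsilon$.

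**Part (ii).** Fix $\phi_0\in\mathcal H_K$ with $|\phi_0(0)-4|\le1/4$ and $|\phi_0|\le1/2$ on $\mathcal X_1$. A smooth bump works for (K1) and (K2). For (K3), use sup-norm density in the continuous functions [16]. Put
$$
A_0=4\|\phi_0\|_{\mathcal H_K}^2,\qquad R=6^{-1/\beta}Q,\qquad\tau=16\xi\varepsilon\le\xi .
$$
Choose a cube $U_0=[0,\eta]^d$, disjoint from $\mathcal X_1$, on which $\phi_0$ and all elements of $\mathcal B_R$ oscillate by at most $1/4$.

Let $\mathcal D_0$ and $\mathcal E_0$ have features uniform on $U_0$, with respective profiles
$$
(0,-1,-1,\dots)\qquad\text{and}\qquad(-2\xi,2\xi,2\xi,\dots).
$$
Suppose $\mathcal E$ lives on $\mathcal X_1$ and has Bayes risk $-\gamma$, where $0\le\gamma\le2\xi$. Suppose also that the zero function has nonpositive risk under $\mathcal E$. For the single constraint $\mathcal D_1=\frac12\mathcal E_0+\frac12\mathcal E$, the zero function has Slater margin at least $\xi$. Pointwise minimization and strong duality give
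$$
d_{\mathcal H}(\mu)=\min\{-\xi\mu,\ \xi\mu-1\}-\frac{\gamma\mu}2,\qquad P^\star=-\frac12-\frac{\gamma}{4\xi}. \tag{5}
$$
For every $\mu$, either $0$ or $\phi_0$ is pointwise optimal on $U_0$. Call this function $\phi_\mu$.

*The capacity term.* Suppose $R\ge R_0$. Draw $\mathcal E$ from either prior of Lemma 4, and give any further constraints the constant profile $-1$. By (5), the two optimal values differ by $4(z-1)\varepsilon>2\varepsilon$.

We check Assumption 3. The function $\phi_\mu+\phi_{\mathcal E}$ minimizes the Lagrangian exactly. For $\mu\in\Lambda$, the function $\phi_\mu$ alone has excess at most $\mu_1(z-1)\tau/2\le18\varepsilon$. Using $\min\{a,b\}\le a^{1-\beta}b^\beta$,
$$
\mathcal A(\lambda,\mu)\le2\lambda\|\phi_0\|_{\mathcal H_K}^2+\min\{18\varepsilon,\,2\lambda R^2\}\le\Big(\frac A2+18\,\varepsilon^{1-\beta}R^{2\beta}\Big)\lambda^\beta=A\lambda^\beta .
$$
So all these instances are admissible. The hypothesis on $\varepsilon$ makes $\tau^2\log R$ small. By Lemma 4(d), an accurate estimator needs
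$$
n\ge c\,\Gamma(R)/\tau^2\ge c\,\Gamma(Q)/(\xi\varepsilon)^2 .
$$

*The logarithmic term.* Let $\mathcal E^\gamma$ have a fixed nonatomic marginal on $\mathcal X_1$, with all label coordinates equal to a single sign of mean $-\gamma$. Every predictor has risk $-\gamma$ under $\mathcal E^\gamma$.

Take $\mathcal D_i=\frac12\mathcal E_0+\frac12\mathcal E^{\gamma_i}$ for $1\le i\le m$, with $\gamma_i\in\{0,\tau\}$. These instances are admissible, because $0$ or $\phi_0$ minimizes each Lagrangian. The constraint with the smallest $\gamma_i$ implies the others, so $P^\star=-\frac12-\min_i\gamma_i/(4\xi)$.

Under the null hypothesis, all $\gamma_i$ equal $\tau$. Under the alternative, one uniformly chosen $\gamma_i$ equals $0$. The values differ by $4\varepsilon$, and the likelihood ratio has second moment at most $1+e^{n\tau^2}/m$. An accurate estimator gives a test with both error probabilities at most $\delta$. By Cauchy–Schwarz,
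$$
(1-\delta)^2\le\delta\big(1+e^{n\tau^2}/m\big).
$$
For $\delta\le1/8$ this forces $n\tau^2\ge\log(m/2\delta)\ge\frac23\log(m/\delta)$.

If $R<R_0$, then $\Gamma(Q)\le C$ and the logarithmic term alone suffices. Otherwise the larger of the two bounds is at least $cn^\star$.

**Part (iii).** By (4) and Lemma 1, empirical risk minimization solves both tasks with $O(\Gamma(Q)/\varepsilon^2)$ samples.

For the lower bound, take $\mathcal D_0=\mathcal E$ from Lemma 4, with $\tau=4\varepsilon$ and $R=6^{-1/\beta}Q$. The values differ by $4(z-1)\varepsilon\in(2\varepsilon,3\varepsilon)$, and
$$
\mathcal A(\lambda,\mu)\le\min\{3\varepsilon,\lambda R^2\}\le A\lambda^\beta .
$$
So any value estimator with error probability below $1/3$ needs $\Omega(\Gamma(Q)/\varepsilon^2)$ samples.

Evaluating an $\varepsilon$-optimal predictor on $O(\varepsilon^{-2})$ fresh samples estimates the value within $2\varepsilon$. Since $\Gamma(Q_{2\varepsilon})\asymp\Gamma(Q_\varepsilon)\to\infty$, the lower bound transfers to predictors.

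**Part (iv).** We combine infinitely many hard pairs in disjoint regions. For (K1), translate them far enough apart that the supports of the functions $\phi_{\mathcal E}$ and of the marginals lie in disjoint intervals. For (K2), map $[0,1]^d$ homothetically onto a fixed sequence of disjoint subcubes. By the construction in Lemma 4, the transported function $\phi^{(j)}$ is supported in region $j$. Its norm is at most $C_jR$, with $C_j$ independent of $R$.

Choose $\kappa_j>0$ with $3\sum_{j\ge1}(2^j\kappa_j^2)^\beta\le1$. Give region $j$ mass $2^{-j}$, and apply Lemma 4 there with
$$
\tau_j=2^{j+2}\varepsilon_j,\qquad R_j=\kappa_jQ_{\varepsilon_j}/C_j .
$$
Choose $\varepsilon_j$ so small that $\tau_j\le1/2$, $R_j\ge R_0$, and condition (d) holds for $n=N(\varepsilon_j)$. This is possible because $\beta<1$ and $N(\varepsilon)=o(\Gamma(Q_\varepsilon)/\varepsilon^2)$.

Independently in each region, pick one of the two priors by a fair coin and draw from it. Switching the coin in region $j$ changes $P^\star$ by $4(z-1)\varepsilon_j\in(2\varepsilon_j,3\varepsilon_j)$.

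For finite sums, Cauchy–Schwarz gives $\|\sum_j\phi^{(j)}\|^2\le\sum_j2^j\|\phi^{(j)}\|^2$. Including or omitting each $\phi^{(j)}$, whichever is cheaper, we obtain
$$
\mathcal A(\lambda,\mu)\le\sum_j\min\{3\varepsilon_j,\ \lambda2^j\kappa_j^2Q_{\varepsilon_j}^2\}\le A\lambda^\beta .
$$
Thus every resulting instance is admissible.

Let $e_j$ be the probability, given the instance, that $\widehat P_{N(\varepsilon_j)}$ errs by more than $\varepsilon_j$. Conditionally on the other regions, the sample can be simulated from $N(\varepsilon_j)$ draws in region $j$. Le Cam's argument gives $\mathbb Ee_j\ge1/3$. By the reverse Fatou lemma, $\mathbb E\limsup_je_j\ge1/3$, so some instance has $\limsup_je_j\ge1/3$. ∎

## 5 Conclusion

For the kernels studied here, the value threshold of [1] can be lowered to $(\Gamma(Q_\varepsilon)+\log(m/\delta))/(\xi\varepsilon)^2$ and no further. In the worst case over losses, DERM at the right radius is optimal up to a constant, and debiasing cannot improve its order.

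**Limitations.**

1. The constants produced by Lemmas 2 and 3 are very poor. The theorem identifies orders of growth only.
2. The loss $\ell^\circ$ is built for the proof. We obtain the same order with a standard loss only for (K2) with $s>2$.
3. The radius in Theorem 1(i) uses $A$ and $\beta$, and part (iv) does not cover the Gaussian kernel.
4. The necessity of $\xi^{-2}$ concerns the value. We make no such claim for returning an approximately feasible predictor.

## Appendix A. The Cosine Loss

We prove Theorem 2(i). The upper bound follows from (4) and Lemma 1. For the lower bound we hide the local frequency of the optimal predictor.

**Blocks.** A level-$0$ block is a unit cube, so its side is $h_0=1$. A level-$i$ block is a cube of side $h_i=(M_i+2)h_{i-1}$. Its children are its $M_i^d$ interior subcubes of side $h_{i-1}$.

Start from one level-$D$ block $[0,h_D]^d$, with $M_i=2^i$ for $i<D$ and $1\le M_D\le2^D$. By choosing $D$ and $M_D$, we can place $h_D$ within a factor $3$ of any large number. The level-$0$ descendants fill a fraction $\prod_i(M_i/(M_i+2))^d\ge c$ of the block.

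**A random phase.** Let $\Omega_i=\prod_{l=1}^i2^{l+2}$, with $\Omega_0=1$. Give each block $V$ of level $i\ge1$ an independent uniform vector $a_V\in\{0,\dots,2^{i+2}-1\}^d$. Let $x_V$ be the center of $V$. Let $\chi_V$ be a smooth cutoff supported in the interior of $V$, equal to one on its children, with $j$-th derivatives $O(h_{i-1}^{-j})$. Put
$$
F_i(x)=\sum_{V\text{ of level }i}2\pi\Omega_{i-1}\langle a_V,x-x_V\rangle\chi_V(x),\qquad f(x)=\sum_{i=1}^DF_i(h_Dx).
$$
We have $\Omega_i\le8^ih_{i-1}$ and $h_i\le2^{i+1}h_{i-1}$. So the $j$-th derivatives of $F_i$ are $O(16^ih_{i-1}^{2-j})$. Hölder interpolation and rescaling give
$$
\|f\|_{H^s}\le Ch_D^s\sum_{i\ge1}16^ih_{i-1}^{2-s}\le Ch_D^s,
$$
since $s>2$ and $h_{i-1}\ge2^{i(i-1)/2}$. Choose $h_D\asymp Q_\varepsilon^{1/s}$ so that $\|f\|_{\mathcal H_K}\le R:=6^{-1/\beta}Q_\varepsilon$.

**The instances.** Let $E\subset[0,1]^d$ be the rescaled union of the level-$0$ blocks, and set $\tau=6\varepsilon/|E|$. The features are uniform on $[0,1]^d$. Under the null hypothesis the label is uniform, so $P^\star=0$.

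Under the alternative, the label has density $(1+\tau\cos(y-f(x)))/2\pi$ on $E$ and is uniform elsewhere. The conditional risk on $E$ is $-\frac\tau2\cos(u-f(x))$. Hence $f$ is optimal, $P^\star=-3\varepsilon$, and
$$
\mathcal A(\lambda,\mu)\le\min\{6\varepsilon,\lambda R^2\}\le A\lambda^\beta .
$$

**The second moment.** Let $f'$ be an independent copy of $f$. Let $Z$ count the level-$0$ blocks all of whose ancestors receive the same vector in both copies.

On any other level-$0$ block, the unscaled phase difference is affine with a nonzero gradient in $2\pi\mathbb Z^d$, by uniqueness of mixed-radix expansions. Its cosine therefore integrates to zero. The likelihood ratio has second moment
$$
\mathbb E\Big(1+\frac{\tau^2}2\int_E\cos(f-f')\Big)^n\le\mathbb Ee^{\kappa Z},\qquad\kappa=\frac{n\tau^2}{2h_D^d}.
$$
Let $1+u_i$ be the same exponential moment for a level-$i$ block, ignoring its own ancestors. Then
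$$
u_0=e^\kappa-1,\qquad u_i=2^{-(i+2)d}\big((1+u_{i-1})^{M_i^d}-1\big).
$$
If $u_{i-1}\le2^{-id}$, then $u_i\le(e-1)2^{-(i+2)d}\le2^{-(i+1)d}$. So $u_0\le2^{-d}$ implies $u_D\le1/4$, and the total variation distance is then at most $1/4$. An accurate estimator therefore needs $n\ge ch_D^d/\tau^2\ge c\,Q_\varepsilon^{d/s}/\varepsilon^2$. ∎

## Appendix B. The Classification Loss

We prove Theorem 2(ii), using the following result of Jiao, Han and Weissman [8, Sec. III]. Consider two unknown distributions on $k$ letters, with independent Poisson$(n)$ numbers of samples from each. If $\log n\asymp\log k$, their $L_1$ distance can be estimated with mean squared error $O(k/(n\log n))$. Such samples can be simulated from $O(n)$ observations, except with exponentially small probability.

Let $\sigma(I)=\mathbb E[Y\mathbf 1\{X\in I\}]$, a signed measure with total variation $\|\sigma\|$. Then $P^\star=\frac12(1-\|\sigma\|)$. For a partition $\mathcal P$ of $[0,1]$ into intervals, write
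$$
V(\mathcal P)=\sum_{I\in\mathcal P}|\sigma(I)|\le\|\sigma\| .
$$

**A good partition exists.** By (4), applied at accuracy $\varepsilon/8$, some $\phi$ has excess risk at most $\varepsilon/16$ and $\|\phi'\|_2\le R:=CQ_\varepsilon$.

Suppose $\phi$ oscillates by at most $1$ on an interval $I$. Then $\phi\ge-\frac12$ throughout $I$, or $\phi\le\frac12$ throughout $I$. So $I$ contributes at least
$$
\tfrac14\min\{\sigma^+(I),\sigma^-(I)\}=\tfrac18\big(|\sigma|(I)-|\sigma(I)|\big)
$$
to the excess risk. Any partition into such intervals therefore has $V\ge\|\sigma\|-\varepsilon/2$.

Let $\mathcal P_0$ consist of $k=\lceil R\sqrt{\log R}\rceil$ equal intervals, and put $v_I=\int_I|\phi'|$. Cauchy–Schwarz gives $\sum_Iv_I^2\le R^2/k$. At most $v_I^2$ cuts divide $I$ into pieces of oscillation at most $1$. Thus some refinement of $\mathcal P_0$ with at most $J=\lceil R^2/k\rceil$ extra cuts has $V\ge\|\sigma\|-\varepsilon/2$.

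**Finding it.** Using $n$ samples, choose a refinement $\widehat{\mathcal P}$ with at most $J$ extra cuts that maximizes the empirical version of $V$.

The difference $V(\mathcal P)-V(\mathcal P_0)$ involves at most $J$ old intervals and $2J$ new ones. Its empirical error is therefore at most $4\sup_U|\widehat\sigma(U)-\sigma(U)|$, where $U$ ranges over unions of at most $2J$ intervals. This class has VC dimension $4J$, so the supremum has expectation $O(\sqrt{J/n})$. Hence, with probability at least $15/16$,
$$
\|\sigma\|-\varepsilon/2-C\sqrt{J/n}\le V(\widehat{\mathcal P})\le\|\sigma\| .
$$

**Estimating its value.** Let $I(X)$ be the cell of $\widehat{\mathcal P}$ containing $X$. Then $V(\widehat{\mathcal P})$ is half the $L_1$ distance between the laws of $(I(X),Y)$ and $(I(X),-Y)$. These laws live on $O(k)$ letters. By the cited result, $O(n)$ fresh samples estimate $V(\widehat{\mathcal P})$ within $C\sqrt{k/(n\log n)}$ with probability at least $15/16$.

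Take $n=\lceil C'R/(\varepsilon^2\sqrt{\log R})\rceil$ for a large constant $C'$. Since $\beta<1$, we have $\log n\asymp\log k\asymp\log R\asymp\log(1/\varepsilon)$. Both statistical errors are then at most $\varepsilon/4$, so $P^\star$ is estimated within $\varepsilon$ with probability at least $7/8$. ∎

## References

[1] H. Rahimi, S. Pougkakiotis, D. Kalogerias. Constrained learning with universally learnable concept classes. arXiv:2608.08414, 2026.

[2] L. Chamon, S. Paternain, M. Calvo-Fullana, A. Ribeiro. Constrained learning with non-convex losses. *IEEE Trans. Inf. Theory* 69, 2023.

[3] D. Kalogerias, S. Pougkakiotis. Strong duality in risk-constrained nonconvex functional programming. Preprint, 2022.

[4] O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113, 1999.

[5] T. Cai, M. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39, 2011.

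[6] G. Valiant, P. Valiant. The power of linear estimators. *FOCS*, 2011.

[7] Y. Wu, P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.* 47, 2019.

[8] J. Jiao, Y. Han, T. Weissman. Minimax estimation of the $L_1$ distance. *IEEE Trans. Inf. Theory* 64, 2018. arXiv:1705.00807.

[9] J. Jiao, Y. Han, I. Fischer-Hwang, T. Weissman. Estimating the fundamental limits is easier than achieving the fundamental limits. *IEEE Trans. Inf. Theory* 65, 2019. arXiv:1707.01203.

[10] W. Kong, G. Valiant. Estimating learnability in the sublinear data regime. *NeurIPS*, 2018. arXiv:1805.01626.

[11] A. Antos, L. Devroye, L. Györfi. Lower bounds for Bayes error estimation. *IEEE Trans. Pattern Anal. Mach. Intell.* 21, 1999.

[12] A. Antos, G. Lugosi. Strong minimax lower bounds for learning. *Machine Learning* 30, 1998.

[13] V. Koltchinskii, M. Zhilova. Efficient estimation of smooth functionals in Gaussian shift models. *Ann. Inst. H. Poincaré Probab. Statist.* 57, 2021.

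[14] E. Arias-Castro, E. Candès, H. Helgason, O. Zeitouni. Searching for a trail of evidence in a maze. *Ann. Statist.* 36, 2008.

[15] I. Benjamini, R. Pemantle, Y. Peres. Unpredictable paths and percolation. *Ann. Probab.* 26, 1998.

[16] I. Steinwart, A. Christmann. *Support Vector Machines*. Springer, 2008.

[17] M. Birman, M. Solomjak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mat. Sb.* 73, 1967.

[18] T. Kühn. Covering numbers of Gaussian reproducing kernel Hilbert spaces. *J. Complexity* 27, 2011.
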